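# Smooth Projections onto Unions of Expanders, with Applications to the Private Analysis of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted sensitivity lets a differentially private mechanism profit from a hypothesis about a network without trusting it. A *smooth projection* for the hypothesis makes this efficient for every efficiently computable query. The projections in use enforce a degree bound. We construct one for a global hypothesis, community structure. It is randomized, runs in polynomial time and only deletes edges. It fixes every graph whose components have spectral gap at least $\gamma$, and the components of its output always have conductance $\Omega(\gamma)$. Changing one edge of *any* input changes $O(1/\gamma)$ output edges in expectation.

We then show that every graph has a smooth expander decomposition. For $\exp(-(\ln n)^{0.3})\le\beta\le1/2$, we delete an expected $\beta$ fraction of the edges at most, and leave components of conductance $n^{-o(1)}$. One input edge affects only $n^{o(1)}$ output edges in expectation.

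As an application, consider any statistic of the community partition that changes by at most one when a person moves or is relabeled. We release it with pure edge privacy on all inputs, and with error $O(1/(\gamma\epsilon))$ under the hypothesis. This is optimal for the class.

## 1 Introduction

Much of what analysts want to learn from a social network concerns its communities: how large they are, and how attributes such as income or party are spread among them. These questions are hard to answer with differential privacy [DMNS06], because a person's community depends on the whole graph.

Consider the query "How many people support the most popular party in their community?" Suppose the network consists of two well-knit groups with opposite views and no friendships between them. If communities are read as connected components, one new friendship halves the answer. So even the smooth sensitivity [NRS07] is $\Omega(n)$ on this ideal input. A standard clustering algorithm does not remove the problem in the worst case, since a single edge can decide whether it splits a large cluster.

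Blocki, Blum, Datta and Sheffet [BBDS13] proposed calibrating noise to the *restricted sensitivity* of a query, which is measured only over inputs that satisfy a hypothesis. Their general construction takes exponential time. For bounded degree under edge adjacency they made it efficient with a smooth projection, and they asked which other natural hypotheses can be handled efficiently. A degree bound is special in that each violation is visible at one vertex. A failure of expansion may be visible only in one of exponentially many cuts. Can such a hypothesis be enforced smoothly?

We show that it can. Let $\mathcal C_\gamma$ be the networks whose components all have spectral gap at least $\gamma$. Let $\mathcal E_\phi$ be those whose components all have conductance at least $\phi$. Theorem 5 gives an efficient randomized map into $\mathcal E_{\Omega(\gamma)}$ that fixes $\mathcal C_\gamma$ and is $O(1/\gamma)$-smooth in expectation. The bound does not depend on $n$, the degrees, or the number and sizes of the communities.

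On inputs far from the hypothesis, this map may delete every edge. Yet every graph has an *expander decomposition*: deleting a small fraction of its edges leaves a union of expanders [KVV04]. The usual construction cuts recursively, so a change at the top can alter everything below. Theorem 10 gives a decomposition of arbitrary graphs with conductance $n^{-o(1)}$ and expected sensitivity $n^{o(1)}$. We know of no earlier subpolynomial bound on the sensitivity of expander decomposition. Table 1 summarizes the results.

| | Adjacency | Exact on | Guarantee on all inputs |
|---|---|---|---|
| Theorem 6 | Edge | $\mathcal C_\gamma$ | $GS_{f_{\mathcal H}}=O(1/\gamma)\,RS_f(\mathcal E_{\Omega(\gamma)})$ |
| Theorem 8 | Vertex | $\mathcal C_\gamma\cap\mathcal H_k$ | $GS_{f_{\mathcal H}}=O(k/\gamma)\,RS_f(\mathcal E_{\Omega(\gamma)}\cap\mathcal H_{2k})$ |
| Theorem 10, constant $\beta$ | Edge | $\mathcal C_\beta$ | $n^{o(1)}$-smooth map into $\mathcal E_{n^{-o(1)}}$, deleting an expected fraction $\le\beta$ of the edges |
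| Claim 11 | Edge | $\mathcal C_\gamma$ | $GS_{f_{\mathcal H}}=O(1/\gamma)$ for community queries |

*Table 1. $GS$ is global sensitivity, $RS$ is restricted sensitivity in edge distance, $f_{\mathcal H}$ is the modified query, and $\mathcal H_k$ is maximum degree at most $k$. The hidden constants are absolute but large.*

### 1.1 Related Work

Projections onto bounded degree were developed in [BBDS13, KNRS13, DLL16, JSW24]. The most recent, by Aden-Ali et al. [ASSSU26], is stable under vertex changes in a distributional sense. Pure private algorithms extend from any hypothesis [BCSZ18], but that construction is inefficient.

Private community detection [HFP24, KZ26] and private expander decomposition [FLP+26] publish the partition itself, which is informative only when the graph is dense enough. We keep the partition secret and publish statistics of it, so constant degrees pose no difficulty.

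Varma and Yoshida [VY21] studied the sensitivity of graph algorithms in general. Closest to Theorem 5, Peng and Yoshida [PY20] bound the sensitivity of spectral clustering under random edge deletions from well-clustered graphs. Our bound holds for every edge of every graph. Closest to Theorem 10, dynamic algorithms [SW19, GRST21] maintain expander decompositions with few changes per update. Their output depends on the history of updates, so they do not define a smooth function of the graph.

We use several known ideas:

- PageRank as a clustering kernel [ACL06], and trimming [SW19].
- Semidefinite programs for planted expanders [MMV12].
- Monotonicity of submodular minimizers [Top78, GGT89], and the principle that order preservation together with conservation gives $\ell_1$ stability [CT80].
- Extension by averaging random projections [LN05].
- Correlated sampling [KT02].
- Entropy bounds for random walks [BDKY15], and pigeonholing on mutual information [RT12].

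## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(G)\in S]\le e^\epsilon\Pr[M(G')\in S]+\delta$ for all adjacent $G,G'$ and all events $S$. The global sensitivity $GS_f$ is the largest change in $f$ between adjacent inputs. Releasing $f(G)+\mathrm{Lap}(s/\epsilon)$ is $(\epsilon,0)$-private whenever $s\ge GS_f$ [DMNS06].

### 2.2 Graphs and Social Networks

A social network is a simple graph on $V=[n]$ with vertex labels. Two networks are *edge-adjacent* if they differ in one edge or one label, and $d$ denotes the resulting distance. They are *vertex-adjacent* if they differ only in the label and edges of one vertex. Following [BBDS13],
$$RS_f(\mathcal H)=\sup_{G\ne G'\in\mathcal H}\frac{|f(G)-f(G')|}{d(G,G')}.$$
Our maps neither read nor change labels.

Write $L$ for the Laplacian, $\partial S$ for the set of edges leaving $S$, and $e(S,T)$ for the number of edges between disjoint sets. The *spectral gap* of a connected graph is the second smallest eigenvalue of its normalized Laplacian. Its *conductance* is the minimum, over cuts, of the cut size divided by the smaller of the two degree sums. Both are infinite for a single vertex. Cheeger's inequality gives $\mathcal C_\gamma\subseteq\mathcal E_{\gamma/2}$ and $\mathcal E_\phi\subseteq\mathcal C_{\phi^2/2}$.

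### 2.3 Random Walks

We give vertices integer weights with $\max(1,\deg v)\le w_v\le n$. The *default* is $w_v=\max(1,\deg v)$. Put $W=\mathrm{diag}(w)$ and $\mathrm{vol}(S)=\sum_{v\in S}w_v$. Primes refer to a second weighted graph $(G',w')$, and
$$\Delta=|E\triangle E'|+\|w-w'\|_1 .$$
With default weights, $\Delta\le3|E\triangle E'|$.

Consider the continuous-time walk that leaves $v$ along each incident edge at rate $1/w_v$. Stop it at an exponential time whose mean is an integer $\tau\ge1$. Its transition matrix is
$$Q=(I+\tau W^{-1}L)^{-1},$$
with rows $Q_v$ and eigenvalues in $(0,1]$. The matrix $K=WQ$ is symmetric and nonnegative, with row sums $w_v$. For vectors and matrices, $y(S)$ and $K(S,T)$ denote sums of entries. Let $\kappa(S)=K(S,V\setminus S)$.

**Claim 1.**

1. $\kappa(S)\le\tau|\partial S|$ for every $S$.
2. $\sum_v w_v\|Q_v-Q'_v\|_1\le4\tau\Delta$.
3. $\sum_{uv\in E}\|Q_u-Q_v\|_1\le M\sqrt{(\ln n)/\tau}$, where $M$ is the volume of the non-isolated vertices.

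Proofs omitted from the body appear in Appendix A.

## 3 Stable Clusters

We define clusters as local minima of an energy, with no reference to an algorithm. An unstable search can then be used to find them without harming stability.

Fix $\eta=10^{-6}$ and $\zeta=\eta/(600n)$. We measure how much a set leaks by
$$b(S)=\tau|\partial S|+\kappa(S).$$
This is the cut function of a graph with nonnegative edge weights. It is therefore submodular, and $b(S\setminus T)+b(T\setminus S)\le b(S)+b(T)$.

Next we measure how far a nonempty set $A$ is from mixing internally. Let $w_A$, $K[A]$ and $W[A]$ be the restrictions to $A$, padded with zeros, and put
$$N_A=K[A]-\frac{w_Aw_A^{\top}}{\mathrm{vol}(A)}-\eta W[A].$$
The *defect* of $A$ is
$$\mathrm{def}(A)=\max\{\langle N_A,X\rangle: X\succeq0,\ X_{vv}\le1\}=\min\{y(V): y\ge0,\ N_A\preceq\mathrm{diag}(y)\},$$
where the equality is semidefinite duality.

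A feasible $X$ has entries in $[-1,1]$. So the defect changes by at most the entrywise $\ell_1$ change in $N_A$. The map $x\mapsto xx^\top/\|x\|_1$ is $3$-Lipschitz in $\ell_1$ on nonnegative vectors. Hence
$$|\mathrm{def}(A)-\mathrm{def}(B)|\le6\,\mathrm{vol}(A\triangle B).\tag{1}$$

Let $y^A$ be the feasible dual solution, within $\zeta$ of optimal, that a fixed polynomial-time solver returns. The *score* of $A$ is $\sigma(A)=b(A)+y^A(V)$. For $T\subseteq A$, dual feasibility gives
$$K(T,T)\le\Big(\eta+\frac{\mathrm{vol}(T)}{\mathrm{vol}(A)}\Big)\mathrm{vol}(T)+y^A(T).\tag{2}$$
Since $K(T,V)=\mathrm{vol}(T)$, it follows that
$$K(T,A\setminus T)\ge\Big(1-\eta-\frac{\mathrm{vol}(T)}{\mathrm{vol}(A)}\Big)\mathrm{vol}(T)-\sigma(A).\tag{3}$$

**Definition.** A nonempty set $A$ is a *seed* if $\sigma(A)\le10^{-3}\mathrm{vol}(A)$. Its *basin* is
$$\mathcal B(A)=\{S\subseteq V:\mathrm{vol}(A\setminus S)\le0.6\,\mathrm{vol}(A)\}.$$
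For $\theta\in[0.1,0.2]$, the *energy* of $S$ is $F_\theta(S)=b(S)+\theta\,\mathrm{vol}(S)$.

**Claim 2.** For a seed $A$, the energy $F_\theta$ has a least minimizer $C_\theta(A)$ in $\mathcal B(A)$. These sets form a chain that shrinks as $\theta$ grows, and
$$\mathrm{vol}(A\triangle C_\theta(A))\le20\sigma(A),\qquad b(C_\theta(A))\le5\sigma(A).$$
For two seeds $A$ and $B$, either $C_\theta(A)=C_\theta(B)$ for all $\theta$, or $C_{0.1}(A)\cap C_{0.1}(B)=\emptyset$.

**Definition.** Draw $\theta\in[0.1,0.2]$ and $\rho\in[\eta,2\eta]$ uniformly and independently. A set $C$ is *accepted* if $\sigma(C)\le\rho\,\mathrm{vol}(C)$. The family $\mathrm{Clust}_\tau(G,w)$ consists of the accepted sets $C_\theta(A)$, over all seeds $A$.

For a family of sets $\mathcal P$, let
$$\mathrm{err}(A,\mathcal P)=\min_{C\in\mathcal P\cup\{\emptyset\}}\mathrm{vol}(A\triangle C).$$

**Lemma 3.** Let $\mathcal P=\mathrm{Clust}_\tau(G,w)$.

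1. *(Structure.)* The clusters are disjoint. Each $C\in\mathcal P$ has $|\partial C|\le\mathrm{vol}(C)/\tau$. If $T\subseteq C$ and $\mathrm{vol}(T)\le\mathrm{vol}(C)/2$, then $e(T,C\setminus T)\ge\mathrm{vol}(T)/(20\tau)$.
2. *(Recovery.)* Every nonempty $A$ has $\mathrm{err}(A,\mathcal P)\le(600/\eta)\,(b(A)+\mathrm{def}(A))$.
3. *(Stability.)* If $\mathcal P'=\mathrm{Clust}_\tau(G',w')$ uses the same $\theta$ and $\rho$, then $\mathbb E\sum_{C\in\mathcal P}\mathrm{err}(C,\mathcal P')=O(\tau\Delta)$.
4. *(Efficiency.)* The possible values of $\mathcal P$ and their probabilities can be listed in time polynomial in $n$ and $\log\tau$.

The idea behind stability is that a cluster's volume is the derivative in $\theta$ of its minimum energy. One edge barely changes that energy, so it barely changes the volume on average over $\theta$. Submodularity turns this bound on volume into a bound on the symmetric difference.

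## 4 Using Community Structure to Reduce Noise

### 4.1 Randomized Projections

We allow the projections of [BBDS13] to use randomness.

**Definition.** Let $\mathcal H\subseteq\bar{\mathcal H}$. A *$c$-smooth projection* for $(\mathcal H,\bar{\mathcal H})$ is a random map $\mu$ from all networks into $\bar{\mathcal H}$ with two properties. It always fixes every member of $\mathcal H$. Also, $\mathbb E\,d(\mu(G),\mu(G'))\le c$ for edge-adjacent $G,G'$, when both runs use the same coins.

**Lemma 4.** For such a $\mu$, the query $f_{\mathcal H}(G)=\mathbb E f(\mu(G))$ agrees with $f$ on $\mathcal H$, and $GS_{f_{\mathcal H}}\le c\cdot RS_f(\bar{\mathcal H})$.

*Proof.* Agreement is immediate. For adjacent inputs,
$$|f_{\mathcal H}(G)-f_{\mathcal H}(G')|\le RS_f(\bar{\mathcal H})\;\mathbb E\,d(\mu(G),\mu(G')).\qquad\square$$

The same proof applies to queries with values in any normed space.

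### 4.2 Efficient Procedures for $\mathcal C_\gamma$

**Theorem 5.** There is an absolute constant $c_0>0$ such that, for every rational $\gamma\in(0,1]$, the pair $(\mathcal C_\gamma,\mathcal E_{c_0\gamma})$ has an $O(1/\gamma)$-smooth projection $\mu$ that only deletes edges. The distribution of $\mu(G)$ can be listed in polynomial time.

*Proof.* Take default weights and $\tau=\lceil1/(\eta\gamma)\rceil$. Keep exactly the edges that lie inside a cluster of $\mathrm{Clust}_\tau$. By Lemma 3(1), every component of the result has conductance at least $1/(20\tau)$.

Let $A$ be a component of $G$ with gap at least $\gamma$. Then $b(A)=0$. The nontrivial eigenvalues of $Q$ on $A$ are at most $1/(1+\tau\gamma)\le\eta$, so $N_A\preceq0$ and $\mathrm{def}(A)=0$. By Lemma 3(2), $A$ is a cluster. Hence $\mu$ fixes $\mathcal C_\gamma$.

Now take an edge common to $G$ and $G'$ that is kept inside $C\in\mathcal P$ but is missing from $\mu(G')$. For every $C'\in\mathcal P'\cup\{\emptyset\}$, it has an endpoint in $C\setminus C'$. So there are at most $\sum_C\mathrm{err}(C,\mathcal P')$ such edges. Lemma 3(3), applied in both directions, gives smoothness. Lemma 3(4) gives efficiency. $\square$

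Combining this with Lemma 4 gives our first mechanism. Here and below, the mechanism is given an upper bound on the restricted sensitivity.

**Theorem 6 (Privacy under edge adjacency).** For every query $f$, releasing
$$\mathbb Ef(\mu(G))+\mathrm{Lap}\big(O(RS_f(\mathcal E_{c_0\gamma})/(\gamma\epsilon))\big)$$
is $(\epsilon,0)$-private on all networks. The first term equals $f(G)$ on $\mathcal C_\gamma$. It is computed exactly in polynomial time with polynomially many evaluations of $f$.

For vertex adjacency we first bound the degree. The next claim is a simple variation on the greedy projection of Day, Li and Lyu [DLL16], and we claim no novelty for it.

**Claim 7.** There is an efficient random map $\nu$ into $\mathcal H_{2k}$, with $k$ equally likely outcomes, that fixes $\mathcal H_k$. For vertex-adjacent $G,G'$ it satisfies $\mathbb E\,d(\nu(G),\nu(G'))\le12k+1$.

The proof of Lemma 4, applied to $\mu\circ\nu$, now gives the following.

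**Theorem 8 (Privacy under vertex adjacency).** For every query $f$, releasing
$$\mathbb Ef(\mu(\nu(G)))+\mathrm{Lap}\big(O(k\,RS_f(\mathcal E_{c_0\gamma}\cap\mathcal H_{2k})/(\gamma\epsilon))\big)$$
is $(\epsilon,0)$-private under vertex adjacency on all networks. The first term equals $f(G)$ on $\mathcal C_\gamma\cap\mathcal H_k$, and it is computable as in Theorem 6.

### 4.3 Smooth Expander Decomposition

A large grid has no seeds when $\tau$ is a large constant. To decompose it we must choose among many equally good cuts, and we do so by correlated sampling [KT02].

Draw one shared sequence of independent uniform pairs $(z,x)\in V\times[0,1]$. The sample from a distribution $p$ is the first $z$ with $x<p(z)$. It has law $p$, and the samples from $p$ and $q$ differ with probability at most $\|p-q\|_1$. To *tag a graph at scale $\tau$* is to give each vertex $v$ the sample $z(v)$ from $Q_v$, using a fresh shared sequence.

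Cutting between different tags is stable, but the pieces need not be expanders. Repeating the cut multiplies the sensitivity each time, so we cannot afford $\log n$ rounds. Instead we use about $\sqrt{\log n}$ rounds and consider about $\sqrt{\log n}$ time scales in each. The walk has only $\ln n$ units of information to lose over all these combinations. For a typical round and scale it therefore loses almost none, and we show that most of the graph then lies near seeds.

Let $n\ge3$ and $1/n\le\beta\le1/2$, and let $C_0$ be a large absolute constant. Set
$$\Lambda=\exp\sqrt{\ln n\cdot\ln(\ln(n)/\beta)},\qquad \tau_0=\lceil(C_0\ln(n)/\beta)^2\rceil,$$
$$r=\big\lceil\sqrt{\ln n/\ln\tau_0}\,\big\rceil,\qquad J=\lceil C_0\ln(n)/r\rceil .$$
Then $\tau_0^{\,r}$ and $2^J$ are both $\Lambda^{O(1)}$.

One *phase* takes a graph $G$, fixes its default weights $w$ throughout, and does the following.

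1. Choose $i\in\{0,\dots,r-1\}$ and $j\in\{0,\dots,J-1\}$ uniformly. Put $\tau=2^j\tau_0$.
2. Let $G_0=G$. For $a<i$, tag $G_a$ at scale $\tau_0$ and delete the edges between different tags to obtain $G_{a+1}$.
3. Tag $G_i$ at scale $\tau$, with walk matrix $Q$. Let $A_z$ be the set of vertices tagged $z$. Draw $u\in[1/2,3/4]$ uniformly and form the disjoint sets $\hat A_z=\{v:Q(v,A_z)>u\}$. Delete every $\partial\hat A_z$ from $G_i$ to obtain $G^*$.
4. Return $\mathcal P=\mathrm{Clust}_\tau(G^*,w)$.

**Lemma 9.** Run a phase on a graph $G$ with $m$ edges.

1. Every cluster induces a subgraph of $G$ with conductance at least $\Lambda^{-O(1)}$.
2. In expectation, at most $\beta m/8$ edges of $G$ leave a cluster.
3. In expectation, at most $m/2$ edges of $G$ touch no cluster.
4. With shared coins on $G$ and $G'$, $\mathbb E\sum_{C\in\mathcal P}\mathrm{err}(C,\mathcal P')\le\Lambda^{O(1)}|E\triangle E'|$.

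**Theorem 10 (Smooth expander decomposition).** Let $n\ge3$ and $1/n\le\beta\le1/2$. For some $\phi=\Lambda^{-O(1)}$, the pair $(\mathcal C_\beta,\mathcal E_\phi)$ has a $\Lambda^{O(\log(1/\beta))}$-smooth projection that runs in expected polynomial time. On every input with $m$ edges, its output is a disjoint union of induced subgraphs and omits at most $\beta m$ edges in expectation. If $\beta\ge\exp(-(\ln n)^{0.3})$, then both $1/\phi$ and the smoothness are $n^{o(1)}$.

*Proof.* The first stage is the clustering of Theorem 5 with $\gamma=\beta$. It is followed by $\lceil\log_2(2/\beta)\rceil$ phases with independent coins. After each stage, keep the edges of its input that lie inside a cluster, and discard those that leave one. Pass the edges that touch no cluster to the next stage. Discard whatever remains at the end.

The first stage fixes $\mathcal C_\beta$. A clustered vertex is isolated in all later stages, and clusters are connected. So the clusters with at least two vertices are disjoint. Each induces a subgraph of the original graph with conductance at least $\Lambda^{-O(1)}$.

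The first stage discards at most $2\eta\beta m$ edges. By Lemma 9, the expected number of remaining edges at least halves in each phase. So in expectation the phases discard at most $\beta m/4$ edges, and at most $\beta m/2$ remain at the end.

Now compare two runs of one stage. A common edge can be treated differently only if it touches a set $C\setminus C'$, where $C$ is a cluster of one run and $C'$ is its best match in the other. So the kept edges and the next inputs each differ, in expectation, by at most $\Lambda^{O(1)}$ times the difference between the stage's inputs. Multiplying over the stages gives the smoothness bound. For $\beta\ge\exp(-(\ln n)^{0.3})$ its logarithm is $O((\ln n)^{0.95})$. $\square$

With the coins fixed, this decomposition depends only on the current graph. Along any update sequence chosen independently of the coins, each edge update changes $n^{o(1)}$ output edges in expectation, for $\beta$ in the range above.

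Lemma 4 applies to this projection too. With labels fixed, $f$ varies over $\mathcal E_\phi$ by at most $n^2RS_f(\mathcal E_\phi)$. So averaging $O(n^4\log(2/\delta))$ runs estimates $f_{\mathcal H}$ within $RS_f(\mathcal E_\phi)$, except with probability $\delta/2$. Adding Laplace noise of scale $(c+2)RS_f(\mathcal E_\phi)/\epsilon$, where $c$ is the smoothness, is then $(\epsilon,\delta)$-private.

## 5 Restricted Sensitivity and $\mathcal C_\gamma$

We now exhibit queries for which the hypothesis removes all dependence on $n$.

**Definition.** A *community query* is a function of the labels and of the partition of $V$ into connected components. As a function of labeled partitions, it must change by at most $1$ when one vertex is relabeled or moved to another part, possibly a new one.

Examples are the size of the largest community, the number of people who carry the most common label in their community, and the average size of a person's community divided by two. On two disjoint cliques of size $n/2$, the first has local sensitivity at least $n/2$. Any smooth upper bound is at least as large.

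**Claim 11.** For a community query $f$ and the projection of Theorem 5, $GS_{f_{\mathcal H}}=O(1/\gamma)$. In particular, $RS_f(\mathcal C_\gamma)=O(1/\gamma)$.

This also covers communities that are linked to each other. Suppose $V$ has a partition into sets that induce connected graphs of gap at least $\gamma$, with $t$ edges between the sets. Deleting those edges gives a network in $\mathcal C_\gamma$. So the Laplace mechanism applied to $f_{\mathcal H}$ estimates the value of $f$ on that unknown partition with expected error
$$O\!\left(\frac{t+1/\epsilon}{\gamma}\right).$$
Composing with $\nu$ gives privacy under vertex adjacency. On inputs in $\mathcal H_k$, the same bound then holds with $k/\epsilon$ in place of $1/\epsilon$.

**Claim 12.** Let $\gamma\le1/4$, $\epsilon\le1/2$ and $n\ge1/(\gamma\epsilon)$. Every $(\epsilon,0)$-edge-private estimate of the size of the largest community has expected error $\Omega(1/(\gamma\epsilon))$ on some network in $\mathcal C_\gamma$.

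## 6 Future Questions

**Polylogarithmic bounds.** We do not know whether the losses in Theorem 10 can be made polylogarithmic. They are currently too large to iterate into a smooth expander hierarchy.

**Less slack.** Theorem 5 assumes a spectral gap and guarantees conductance. Can deletions alone guarantee a spectral gap of $\Omega(\gamma)$ with the same smoothness?

**Other mechanisms.** Expected smoothness suffices for mechanisms calibrated to sensitivity. A projection with strong tail bounds could precede any algorithm that is private on $\mathcal E_\phi$.

## A Missing Proofs

### Proof of Claim 1

(1) We have $\kappa(S)=1_S^\top(W-K)1_S$. The inequality $1-1/(1+x)\le x$, applied to eigenvalues, gives $W-K\preceq\tau L$.

(2) We have $Q-Q'=\tau Q(W'^{-1}L'-W^{-1}L)Q'$. Since $Q'$ is stochastic and $w^\top Q=w^\top$, the sum is at most
$$\tau\sum_u w_u\left\|\frac{L_u}{w_u}-\frac{L'_u}{w'_u}\right\|_1\le\tau\sum_u\big(\|L_u-L_u'\|_1+2|w_u-w_u'|\big)\le4\tau\Delta .$$

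(3) The column $f_v=Q_{vz}$ satisfies $\tau Lf=W(1_{\{z\}}-f)$. It lies in $(0,1]$ on the component of $z$ and vanishes elsewhere. Pairing with $\ln f$ on that component gives
$$\tau\sum_{uv\in E}(f_u-f_v)(\ln f_u-\ln f_v)\le\sum_v w_vf_v\ln(1/f_v).$$
Sum over $z$. The right side is at most $M\ln n$. By Pinsker's inequality, the left side is at least $\tau\sum_{uv\in E}\|Q_u-Q_v\|_1^2$. Apply Cauchy–Schwarz and $|E|\le M$. $\square$

### Proof of Claim 2

Write $s=\mathrm{vol}(A)$ and $\sigma=\sigma(A)$. For $S\in\mathcal B(A)$ and $T=A\setminus S$, inequality (3) gives $b(S)\ge(0.4-\eta)\mathrm{vol}(T)-\sigma$. Therefore
$$F_\theta(S)-F_\theta(A)\ge0.1\,\mathrm{vol}(A\triangle S)-2\sigma .$$
So every minimizer $S$ has $\mathrm{vol}(A\triangle S)\le20\sigma\le0.02s$. It also has $b(S)\le b(A)+0.2\cdot20\sigma\le5\sigma$.

Let $S_1,S_2$ be minimizers for $\theta_1\le\theta_2$. Their union and intersection lie in the basin, and
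$$F_{\theta_1}(S_1\cup S_2)+F_{\theta_2}(S_1\cap S_2)\le F_{\theta_1}(S_1)+F_{\theta_2}(S_2).$$
Thus $S_1\cap S_2$ is a minimizer for $\theta_2$. This shows that least minimizers exist and are nested.

Now put $F=F_{0.1}$, $C=C_{0.1}(A)$ and $D=C_{0.1}(B)$. Suppose first that $D\setminus C\in\mathcal B(B)$. Then
$$0\le F(D\setminus C)-F(D)\le b(C)-0.1\,\mathrm{vol}(C\cap D).$$
So $\mathrm{vol}(C\cap D)\le50\sigma$, which puts $C\setminus D$ in $\mathcal B(A)$. On the other hand,
$$F(C\setminus D)+F(D\setminus C)\le F(C)+F(D)-0.2\,\mathrm{vol}(C\cap D).$$
Minimality forces $C\cap D=\emptyset$. The case $C\setminus D\in\mathcal B(A)$ is symmetric.

If neither case holds, then $\mathrm{vol}(A\cap D)>0.58s$, so $D\in\mathcal B(A)$. Likewise $C\in\mathcal B(B)$. Each set then minimizes $F$ in both basins, and since each is least in its own, $C=D$. It follows that $\mathrm{vol}(A)$ and $\mathrm{vol}(B)$ are within a factor $1.05$, and that $\mathrm{vol}(A\triangle C_\theta(B))\le0.1s$ for every $\theta$. By symmetry, both chains lie in both basins. The same argument then shows that they coincide. $\square$

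### Proof of Lemma 3

**Structure.** Disjointness follows from Claim 2, and the boundary bound from acceptance. Let $C=C_\theta(A)$, and let $T\subseteq C$ have at most half its volume. Then $C\setminus T\in\mathcal B(A)$. Put $p=e(T,C\setminus T)$ and $q=e(T,V\setminus C)$. By minimality and Claim 1(1),
$$0\le F_\theta(C\setminus T)-F_\theta(C)\le\tau(p-q)+\kappa(T)-\theta\,\mathrm{vol}(T)\le2\tau p-0.1\,\mathrm{vol}(T).$$

**Recovery.** Let $x=b(A)+\mathrm{def}(A)$. If $x>\eta\,\mathrm{vol}(A)/600$, compare $A$ with the empty set. Otherwise $\sigma(A)\le\eta\,\mathrm{vol}(A)/300$, so $A$ is a seed. By Claim 2 and (1), the set $C=C_\theta(A)$ satisfies
$$\sigma(C)\le126\sigma(A)+\zeta\le\eta\,\mathrm{vol}(C),$$
so it is accepted. The integer $\mathrm{vol}(A\triangle C)$ is at most $20x+20\zeta$. Since $20\zeta<1/2$, it is at most $40x$.

**Stability.** We may assume $\Delta\ge1$. Define
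$$c_v=\tau\,|\{e\in E\triangle E':v\in e\}|+\|K_v-K'_v\|_1+|w_v-w'_v|.$$
Claim 1(2) gives $c(V)\le8\tau\Delta$. Inserting $v$ into a set changes $F'_\theta-F_\theta$ by at most $c_v$. Between the two graphs, $b(S)$, $\mathrm{vol}(S)$ and $F_\theta(S)$ each differ by at most $c(S)$, and $\mathrm{def}(S)$ differs by at most $4c(S)$.

Consider a chain $(C_\theta)$ of $G$ with a member $A$ that is accepted for some $\rho$. Other chains contribute nothing. Put $s=\mathrm{vol}(A)$, so $\sigma(A)\le2\eta s$. Thus $A$ is a seed, and by Claim 2 its chain is $(C_\theta)$. The sets $A$ chosen for distinct chains are disjoint.

If $c(A)\ge\eta s$, the chain contributes at most $1.02s\le2c(A)/\eta$. Together, such chains contribute $O(c(V))$.

Otherwise $\sigma'(A)\le\sigma(A)+5c(A)+\zeta\le8\eta s$. So $A$ is a seed of $G'$, with chain $(C'_\theta)$. Most of the $w'$-volume of $C'_{0.1}$ lies in $A$, so distinct chains of $G$ receive distinct chains of $G'$. Set
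$$P=C_{0.2}\cap C'_{0.2},\qquad R=C_{0.1}\cup C'_{0.1}.$$
Each vertex lies in at most two of the sets $R$. Under either weighting, $P$ misses at most five percent of $A$. Hence $C_\theta$ and $C'_\theta$ minimize $F_\theta$ and $F'_\theta$ over the interval $\{S:P\subseteq S\subseteq R\}$.

On this interval, let $S^+_\theta$ be the greatest minimizer of $F_\theta-c$, and let $S^-_\theta$ be the least minimizer of $F_\theta+c$. Let $H$ be $F_\theta$ or $F'_\theta$, and let $S$ minimize $H$. The function $H-(F_\theta-c)$ is nondecreasing, so
$$(F_\theta-c)(S)-(F_\theta-c)(S\cap S_\theta^+)\le H(S)-H(S\cap S_\theta^+)\le0 .$$
By submodularity, $S\cup S_\theta^+$ minimizes $F_\theta-c$, and so $S\subseteq S^+_\theta$. Symmetrically, $S^-_\theta\subseteq S$.

Let $\Phi^\pm(\theta)$ be the minimum of $F_\theta\mp c$ on the interval. It is piecewise linear, with derivative $\mathrm{vol}(S^\pm_\theta)$ almost everywhere. Also $-2c(R)\le\Phi^+-\Phi^-\le0$. Therefore
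$$\mathbb E_\theta\,\mathrm{vol}(C_\theta\triangle C'_\theta)\le10\int_{0.1}^{0.2}\frac{d}{d\theta}(\Phi^+-\Phi^-)\,d\theta\le20c(R).\tag{4}$$

It remains to compare acceptance. Fix $\theta$, drop it from the notation, and put $x=\mathrm{vol}(C\triangle C')+c(R)+\zeta$. Then $|\mathrm{vol}'(C')-\mathrm{vol}(C)|\le x$. From $F'(C')\le F'(C)$ we get $b'(C')\le b(C)+2x$. With (1), this gives $\sigma'(C')\le\sigma(C)+8x$.

So if $C$ is accepted and $C'$ is not, then $\rho\,\mathrm{vol}(C)\in[\sigma(C),\sigma(C)+9x]$. This event has probability at most $9x/(\eta\,\mathrm{vol}(C))$ and costs at most $\mathrm{vol}(C)$. When both are accepted, the cost is at most $x$. By (4), the chain contributes $O(c(R)+\zeta)$ in expectation. There are at most $n$ chains, so the total is $O(c(V)+1)=O(\tau\Delta)$.

**Efficiency.** We first find a seed for every chain that can contribute. For each $s\in\{1,\dots,n^2\}$, compute a feasible solution, within $\eta$ of optimal, to
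$$\max\ \langle K,X\rangle\quad\text{subject to}\quad X\succeq0,\quad0\le X_{uv}\le1,\quad\sum_uw_uX_{uv}\le s\ \text{ for all }v .$$
Let $C$ be a chain member with $\mathrm{vol}(C)=s$ and $\sigma(C)\le2\eta s$. Setting $X$ to one on $C\times C$, and to zero between $C$ and its complement, preserves feasibility. Comparing objective values gives
$$\langle K[C],X\rangle\ge s-3\kappa(C)-\eta .$$
The definition of the defect gives $\langle K[C],X\rangle\le w_C^\top Xw_C/s+\eta s+\mathrm{def}(C)$. So some $v\in C$ has $\sum_{u\in C}w_uX_{uv}\ge(1-8\eta)s$.

For this $v$, define $\ell(S)=\sum_uw_u|1_S(u)-X_{uv}|$. The last constraint of the program yields $\ell(C)\le16\eta s$. Compute a minimizer $A$ of $b+\ell$ by minimum cut. Then $b(A)+\ell(A)\le18\eta s$, so $\mathrm{vol}(A\triangle C)\le34\eta s$. By (1), $\sigma(A)\le225\eta s$. Thus $A$ is a seed. Its chain meets $C$, so it is the chain of $C$. We try all pairs $(s,v)$ and retain the sets that pass the seed test.

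Next we compute the chain of a given seed $A$ exactly. Write $y=y^A$ and $\sigma=\sigma(A)$. Start with $P=A$, and repeatedly remove any $T\subseteq P$ for which
$$g_P(T)=b(P\setminus T)-b(P)+K(T,T)-\tfrac14\mathrm{vol}(T)-y(T)$$
is negative. There are at most $n$ removals. Each can be found by minimum cut, because
$$g_P(T)=\tau\big(|\partial(P\setminus T)|-|\partial P|\big)+\tfrac34\mathrm{vol}(T)-2K(T,V\setminus P)-y(T).\tag{5}$$

Let $U=A\setminus P$. Summing over the removals gives $b(P)\le\sigma+\mathrm{vol}(U)/4$. We claim that $\mathrm{vol}(U)\le3\sigma$ throughout. If this holds before removing $T$, then (5) gives
$$\tfrac34\mathrm{vol}(T)\le2b(P)+\sigma\le4.5\sigma .$$
So afterwards $\mathrm{vol}(U)\le9\sigma$. Now (3) gives $b(P)\ge0.98\,\mathrm{vol}(U)-\sigma$. Together with the upper bound on $b(P)$, this restores the claim.

In particular, every superset of the final $P$ lies in $\mathcal B(A)$. Let $C=C_\theta(A)$, and suppose that $T=P\setminus C$ is nonempty. We have $\mathrm{vol}(T)\le0.02\,\mathrm{vol}(A)$ and $g_P(T)\ge0$. So (2) gives
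$$b(P\setminus T)-b(P)\ge(0.23-\eta)\mathrm{vol}(T)>\theta\,\mathrm{vol}(T).$$
Thus $F_\theta(P\cap C)>F_\theta(P)$. Submodularity then gives $F_\theta(P\cup C)<F_\theta(C)$, a contradiction.

Hence $C_\theta(A)$ is the least minimizer of $F_\theta$ among the supersets of $P$. Parametric minimum cut [GGT89] finds these minimizers and their breakpoints in polynomial time. Between consecutive breakpoints, acceptance is decided by at most $n$ rational thresholds on $\rho$. This lists the distribution. $\square$

### Proof of Claim 7

Scan the edges in a fixed order on vertex pairs, accepting an edge when both endpoints have load below $2k$. Let $\ell_u$ be the final load of $u$. Choose $j\in\{k+1,\dots,2k\}$ uniformly, and delete from $G$ every edge at a vertex with $\ell_u\ge j$. Each rejected edge has an endpoint of load $2k$, so the result lies in $\mathcal H_{2k}$. Graphs in $\mathcal H_k$ are unchanged.

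Isolating $v$ has the same effect on the scan as giving it capacity zero. Compare the scans with and without this change. The $\ell_1$ distance between their vectors of remaining capacity starts at $2k$ and never grows. Indeed, when only one scan accepts an edge, the discrepancy falls by one at an endpoint that blocks the other scan, and rises by at most one at the other endpoint.

For graphs adjacent at $v$, it follows that $\sum_{u\ne v}|\ell_u-\ell'_u|\le4k$. So in expectation at most four vertices $u\neq v$ are treated differently, and each accounts for at most $2k$ edges. The vertex $v$ accounts for at most $4k$ edges and one label. $\square$

### Proof of Lemma 9

Part (1) follows from Lemma 3(1), since $G^*\subseteq G$, the weights dominate the degrees in $G$, and $\tau\le\Lambda^{O(1)}$. For parts (2) and (3), assume $m>0$ and ignore the isolated vertices of $G$. The total volume is then $2m$.

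**Part (2).** By Claim 1(3), each round of step 2 deletes at most $2m\sqrt{(\ln n)/\tau_0}$ edges in expectation. Step 3 deletes an edge $vx$ with probability at most
$$4\sum_z|Q(v,A_z)-Q(x,A_z)|\le4\|Q_v-Q_x\|_1 .$$
At most $2m/\tau$ edges of $G^*$ leave clusters. The expected total is at most
$$2m(r+4)\sqrt{(\ln n)/\tau_0}\le12\beta m/C_0\le\beta m/8 .$$

**Part (3).** *The chosen scale loses little information.* Let $\pi=w/(2m)$ and $Y_0\sim\pi$. For a stochastic matrix $M$, let $\mathcal I(M)\in[0,\ln n]$ be the mutual information between $Y_0$ and a sample from $M_{Y_0}$. Let $I_{a,j}$ be this quantity for the walk on $G_a$ at scale $2^j\tau_0$. For the analysis, continue step 2 up to $G_r$.

A walk in $G_{a+1}$ preserves the tag assigned in $G_a$. So $I_{a+1,J}$ is at least the entropy of $z(Y_0)$ for the shared sequence that was drawn. That sequence is independent of $Y_0$, so the average of this entropy is at least the mutual information between $Y_0$ and $z(Y_0)$, which is $I_{a,0}$. Hence
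$$\sum_{a<r}\sum_{j<J}\mathbb E[I_{a,j}-I_{a,j+1}]\le\sum_{a<r}\mathbb E[I_{a+1,J}-I_{a,J}]\le\ln n .$$

If $Q$ is the walk matrix at one scale, then the matrix at twice that scale is $\sum_{l\ge1}2^{-l}Q^l$. Convexity in the channel and data processing give $I_{i,j+1}\le\frac12\mathcal I(Q)+\frac12\mathcal I(Q^2)$. So for the matrix $Q$ of step 3, the quantity $\xi=\mathcal I(Q)-\mathcal I(Q^2)$ satisfies
$$\mathbb E\,\xi\le\frac{2\ln n}{rJ}\le\frac2{C_0}.\tag{6}$$

*The rows of $Q$ change little along the walk.* Condition on $G_i$ and $\tau$. Let $Y_1\sim Q_{Y_0}$, and let $\psi(v)=\sqrt{Q_v}$, taken entrywise. By the chain rule,
$$\xi=\mathbb E\,\mathrm{KL}\big(Q_{Y_1}\,\|\,(Q^2)_{Y_0}\big).$$
Since $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$ and the eigenvalues of $Q$ lie in $[0,1]$,
$$\xi\ge\mathbb E\,\mathrm{Var}(\psi(Y_1)\mid Y_0)=\langle\psi,(I-Q^2)\psi\rangle_\pi\ge\langle\psi,(I-Q)\psi\rangle_\pi=\tfrac12\mathbb E\|\psi(Y_0)-\psi(Y_1)\|_2^2 .$$
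Using $\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2$, we obtain
$$\chi:=\mathbb E\|Q_{Y_0}-Q_{Y_1}\|_1\le3\sqrt\xi.\tag{7}$$

*The tag classes mix.* Correlated sampling gives $\mathbb E\sum_z\kappa(A_z)\le2m\chi$. For a nonempty class $A=A_z$, let $\pi_A=w_A/\mathrm{vol}(A)$. On $A$ we have $\pi_AQ\le\pi_A$, so $\|\pi_AQ-\pi_A\|_1=2\kappa(A)/\mathrm{vol}(A)$. The triangle inequality, through $Q_z$ and then $\pi_AQ$, gives
$$\mathrm{def}(A)\le\sum_{v\in A}w_v\|Q_v-\pi_A\|_1\le2\sum_{v\in A}w_v\|Q_v-Q_z\|_1+2\kappa(A).$$
Since $z(v)$ has law $Q_v$, summing over the classes yields
$$\mathbb E\sum_z\big(\kappa(A_z)+\mathrm{def}(A_z)\big)\le10m\chi.\tag{8}$$

*They still mix after step 3.* Write $\hat A=\hat A_z$ and $\kappa=\kappa(A)$. By the range of $u$,
$$\mathrm{vol}(A\setminus\hat A)\le4\kappa,\qquad\mathrm{vol}(\hat A\setminus A)\le2\kappa .$$
The stopping time is memoryless. So a walk in $G_i$ that leaves $\hat A$ ends outside $A$ with conditional probability at least $1/4$. Consequently,
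$$\sum_{v\in\hat A}w_v\Pr[\text{the walk from $v$ leaves }\hat A]\le4K(\hat A,V\setminus A)\le12\kappa .$$
Walks in $G_i$ and $G^*$ can be coupled until the former leaves $\hat A$. So the two matrices $K[\hat A]$ differ by at most $24\kappa$ in entrywise $\ell_1$ norm. If $\hat A$ is nonempty, then in $G^*$ it has $b(\hat A)=0$, and by (1) its defect there is at most $\mathrm{def}(A)+60\kappa$.

By Lemma 3(2), the unclustered part of $A$ has volume $O(\kappa(A)+\mathrm{def}(A))$. This also holds when $\hat A$ is empty. By (6)–(8), the expected unclustered volume is $O(m/\sqrt{C_0})$, which is at most $m$ for large $C_0$. Each edge that touches no cluster uses two units of this volume.

**Part (4).** Consider two runs whose current weighted graphs are at distance $\Delta$. When they are tagged at scale $t$, let $Z$ be the set of vertices whose tags differ. Claim 1(2) gives $\mathbb E\,\mathrm{vol}(Z)\le4t\Delta$. So each round of step 2 multiplies the expected distance by at most $5\tau_0$.

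In step 3, the sets $\hat A_z$ and $\hat A'_z$ disagree about $v$, for some $z$, with probability at most
$$4\sum_z|Q(v,A_z)-Q'(v,A'_z)|\le4\|Q_v-Q'_v\|_1+8Q(v,Z).$$
Weighting by $w_v$ and summing gives at most $48\tau\Delta$ in expectation. So step 3 multiplies the expected distance by at most $49\tau$. Lemma 3(3) contributes a last factor $O(\tau)$. The product is $O((5\tau_0)^r\tau^2)=\Lambda^{O(1)}$. $\square$

### Proof of Claim 11

A label change alters $f_{\mathcal H}$ by at most $1$. For an edge change, pair $C\in\mathcal P$ with $C'\in\mathcal P'$ when $|C\cap C'|>\frac12\max(|C|,|C'|)$. This is a partial matching.

An unpaired $C$ differs from every member of $\mathcal P'\cup\{\emptyset\}$ in at least $|C|/2$ vertices. So $|C|\le2\,\mathrm{err}(C,\mathcal P')$. A pair has $|C\triangle C'|\le2|C\cap C'|$, and every other member of $\mathcal P'\cup\{\emptyset\}$ misses $C\cap C'$. So $|C\triangle C'|\le2\,\mathrm{err}(C,\mathcal P')$.

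Let $Z$ be the union of the unpaired clusters of both families and the symmetric differences of the pairs. Lemma 3(3) gives $\mathbb E|Z|=O(1/\gamma)$. The components of $\mu(G)$ are the clusters and the remaining single vertices, so the two partitions agree outside $Z$. At most $2|Z|$ moves turn one into the other. $\square$

### Proof of Claim 12

Let $\ell=\lfloor1/(2\gamma)\rfloor$ and $j=\lfloor1/\epsilon\rfloor$. Let $G_0$ consist of $j$ stars with $\ell$ vertices each, together with isolated vertices. Form $G_1$ by joining one isolated vertex to the center of every star.

A star has gap at least $1$. On the large component of $G_1$, the eigenvalues of the simple random walk lie in $\{\pm1,\,0,\,\pm\sqrt{1-1/\ell}\}$. Its gap is therefore at least $1/(2\ell)\ge\gamma$. So both graphs lie in $\mathcal C_\gamma$.

Their largest components have sizes $\ell$ and $j\ell+1$, which differ by more than $j\ell/2$. The graphs are $j$ edges apart, so their output probabilities are within a factor $e$ of each other. On one of them, the error is thus at least $j\ell/4$ with probability at least $1/(1+e)$. $\square$
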